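\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\wtT{\widetilde{T}}
\def\wtt{\widetilde{t}}
\def\wtb{\widetilde{b}}
\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\cO{\mathcal{O}}
\def\cN{\mathcal{N}}

\begin{document}

\title{Entrywise comparison of inverses of elliptic near Toeplitz matrices with inverses of diagonally dominant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multilevel banded near-Toeplitz matrices indexed by a finite set $\Omega\subset\ZZ^d$. The Toeplitz part is real, symmetric and elliptic of second order, but need not be diagonally dominant. Central difference Laplacians of every order of accuracy are examples. We bound the inverse, entry by entry and up to a constant, by the inverse of a diagonally dominant M-matrix on $\Omega$ enlarged by a fixed number of layers. For Laplacians this can be the standard $(2d+1)$-point matrix.

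If the boundary perturbation is bounded and banded and has a positive semidefinite symmetric part, the bound holds uniformly over all sets $\Omega$ and all added nonnegative diagonals. If the complement of $\Omega$ satisfies a density condition, as it does for Lipschitz domains, the sign condition can be dropped. The bound then holds exactly when the matrix is stable in the energy norm, or equivalently when the auxiliary matrix of the Sherman--Morrison formula has a bounded inverse in the spectral norm. We also determine all real symmetric banded Toeplitz parts that admit such a comparison with a given irreducible lattice Laplacian.

Consequences include bounds for rowsums, the exact order of the norms of the inverse on Lipschitz domains, and maximum norm convergence of fixed-point iterations on such domains at the rate given by the spectral norm.
\end{abstract}

\section{Introduction}

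A difference scheme with constant coefficients produces a banded Toeplitz matrix, modified in the rows that carry the boundary conditions. Pointwise questions about the scheme are questions about the entries of the inverse of this near-Toeplitz matrix. Take, for example, the Dirichlet problem for
\[
 -\Delta u=F(u)\quad\text{in }\cO\subset\RR^d,
\]
which includes the Fisher and Gelfand--Bratu equations. On a grid of width $h$ it becomes $\wtT u=h^2F(u)$, and one may iterate
\begin{equation}\label{eq:iter}
 u^{k+1}=h^2\wtT^{-1}F(u^k).
\end{equation}
If $F$ has Lipschitz constant $L_c$ on the range of the iterates, then
\[
 |u^{k+1}-u^k|\le h^2L_c\,|\wtT^{-1}|\,|u^k-u^{k-1}|,
\]
with absolute values and inequalities taken entrywise. The matrix $|\wtT^{-1}|$ also turns truncation errors into pointwise errors. For the classical second-order scheme it is controlled by the maximum principle. Wider stencils usually have off-diagonal entries of both signs, and this tool is lost.

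For $d=1$ one can work with explicit inverses. Kurmanbek, Erlangga and Amanbek~\cite{KEA} do so for tridiagonal matrices with a strictly diagonally dominant Toeplitz part and corners that need not be dominant; see also~\cite{KEA5,KEA7,Tan}. Among general results, Ostrowski's inequality~\cite{Ost} bounds $|A^{-1}|$ by the inverse of an M-matrix, but requires generalized diagonal dominance. The decay estimate of~\cite{DMS} needs no dominance, but uses only the bandwidth and the spectrum, and so does not see the boundary. In several dimensions there are pointwise bounds for discrete Green's functions~\cite{BT}, maximum principles for particular high-order stencils~\cite{BH,Bra,Lor,SZ}, and $\ell^2$ and interior estimates for general elliptic stencils~\cite{Tho,TW}. For finite elements there are weak maximum principles on polygons and convex polyhedra~\cite{Sch,LL}, and estimates of the discrete Green's function on smooth convex domains~\cite{LP}. We know of no entrywise comparison that covers general elliptic stencils on general domains. This paper proves one.

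Let $|x|$ be the maximum norm on $\ZZ^d$, and fix an integer $R\ge1$. Let $T=[t_{x-y}]$ be real, with $t_z=t_{-z}$ and $t_z=0$ for $|z|>R$. Its symbol is $f(\theta)=\sum_zt_z\cos(z\cdot\theta)$ on the torus $(\RR/2\pi\ZZ)^d$. We compare $T$ with an irreducible \emph{lattice Laplacian}
\[
 (Mu)(x)=\sum_{e\in Z}m_e\bigl(u(x)-u(x+e)\bigr),\qquad m_e=m_{-e}>0,
\]
where $Z=-Z\subset\{0<|e|\le R\}$ generates $\ZZ^d$. This matrix is diagonally dominant, and its symbol is $m(\theta)=\sum_e m_e(1-\cos e\cdot\theta)$. Except in Section~\ref{sec:nec}, we assume the ellipticity condition
\begin{equation}\label{eq:ell}
 f(\theta)>0\ \text{ for }\theta\ne0,\qquad f(\theta)-m(\theta)=O(|\theta|^4)\ \text{ as }\theta\to0 .
\end{equation}
The central difference Laplacians of all orders satisfy~\eqref{eq:ell} with the $(2d+1)$-point matrix as $M$. More generally, every symbol comparable to $|\theta|^2$ has such an $M$. Indeed, the convex cone generated by the matrices $ee^T$, $e\in\ZZ^d$, is dense in the positive semidefinite cone, so it contains $f''(0)-cI$ for small $c>0$.

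Let $\Omega\subset\ZZ^d$ be finite and nonempty, and let $T_\Omega$ be the corresponding principal submatrix. Write $\rho(x)$ for the distance from $x$ to $\ZZ^d\setminus\Omega$, and put
\[
 S_\ell=\{x\in\Omega:\rho(x)\le\ell\},\qquad S=S_R,\qquad \Omega^r=\{x\in\ZZ^d:\operatorname{dist}(x,\Omega)\le r\}.
\]
The near-Toeplitz matrices of this paper are
\begin{equation}\label{eq:T}
 \wtT=A+E,\qquad A=T_\Omega+D .
\end{equation}
Here $D$ is any nonnegative diagonal matrix. The boundary perturbation $E$ is real and need not be symmetric. It satisfies $\|E\|_2\le K$, and $E_{x,y}=0$ unless $x,y\in S$ and $|x-y|\le R$. Thus $E=UE_SU^T$, where $U$ is the inclusion of $\RR^S$ in $\RR^\Omega$. The Sherman--Morrison--Woodbury formula expresses $\wtT^{-1}=[\wtt^{-1}_{x,y}]$ through the inverse of
\begin{equation}\label{eq:Q}
 Q=I+U^TA^{-1}UE_S .
\end{equation}
In~\cite{KEA} this is a $2\times2$ matrix. For $d\ge2$ its size grows with $\Omega$.

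Let $V=\min(D,1)$ on $\Omega$ and $V=1$ outside $\Omega$, identifying diagonal matrices with functions. The inequality we are after is
\begin{equation}\label{eq:main}
 |\wtt^{-1}_{x,y}|\le C\,G(x,y)\quad\text{for all }x,y\in\Omega,\qquad G=\bigl(M_{\Omega^L}+\eps V\bigr)^{-1},
\end{equation}
with constants $C$, $L$ and $\eps\in(0,1]$. Whenever we assert~\eqref{eq:main}, we include the nonsingularity of $\wtT$. Since $G\le M_{\Omega^L}^{-1}$, the inequality transfers to $\wtT$ every upper bound for the classical discrete Green's function of $\Omega^L$, with the same exponents at edges and corners. Some enlargement of $\Omega$ is needed: if $d=1$, $\Omega=\{0,2\}$, $t_2\ne0$ and $M$ is tridiagonal, then $M_\Omega^{-1}$ is diagonal and $T_\Omega^{-1}$ is not. We prove three results.
\begin{enumerate}
\item[(i)] If $E+E^T$ is positive semidefinite, then \eqref{eq:main} holds with constants independent of $\Omega$ and $D$ (Theorem~\ref{thm:1}).
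\item[(ii)] If the complement of $\Omega$ satisfies a density condition, then for general $E$ the bound~\eqref{eq:main} is equivalent to a bound for $\|Q^{-1}\|_2$, and to stability in the energy norm (Theorem~\ref{thm:2}).
\item[(iii)] Apart from strictly positive symbols, and up to scaling and sign changes of the unknowns, condition~\eqref{eq:ell} is necessary for (i) (Theorem~\ref{thm:3}).
\end{enumerate}

The proof is a weighted energy estimate whose weight is the quotient of two positive supersolutions. This device comes from the theory of Agmon estimates and optimal Hardy weights~\cite{Agm,DFP,KPP,KP}. On graphs that theory uses nonnegative edge weights and supersolutions of the operator under study. Here the edge weights have both signs and the supersolutions belong to $M$ instead of $T$. The main step, Lemma~\ref{lem:boch}, controls the resulting error without any information on the shape of $\Omega$.

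Section~\ref{sec:pre} collects preliminary results. Sections~\ref{sec:diss}, \ref{sec:gen} and~\ref{sec:nec} prove (i), (ii) and (iii). Section~\ref{sec:norm} treats rowsums, norms and the iteration~\eqref{eq:iter}, and Section~\ref{sec:ex} gives examples.

\section{Preliminary results}\label{sec:pre}

Vectors in $\RR^\Omega$ and the columns of $G$ are extended by zero to $\ZZ^d$. We write $B(x,r)=\{y:|y-x|\le r\}$ and $\nabla_zu=u(\cdot+z)-u$. The gradient is $\nabla u=(\nabla_{e_1}u,\dots,\nabla_{e_d}u)$, where the $e_j$ are the coordinate vectors. The $\ell^2$ norm is $\|\cdot\|$, and $\|u\|_H^2=\sum H|u|^2$. The constants $C,c>0$ may change from line to line. They depend only on $T$, $M$, $R$ and on further parameters named in each statement.

\begin{lemma}\label{lem:G}
The matrix $G$ in~\eqref{eq:main} has the following properties.
\begin{enumerate}
\item[(i)] It is symmetric and nonnegative. Its entries do not decrease when $L$ increases or $\eps V$ decreases.
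\item[(ii)] If $w\ge0$ on $\Omega^{L+R}$ and $(M+\eps V)w\ge g$ on $\Omega^L$, then $Gg\le w$ on $\Omega^L$.
\item[(iii)] For each $r$ there is $C_r$ such that $G(x,y')\le C_rG(x,y)$ whenever $y,y'\in\Omega^r$, $|y-y'|\le r$ and $L\ge C_r$.
\item[(iv)] $\sum_yG(x,y)\bigl(V(y)+\one_S(y)\bigr)\le C/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $M_{\Omega^L}+\eps V$ is a Stieltjes matrix, so $G\ge0$. For $w\ge0$ we have $M_{\Omega^L}w\ge Mw$ on $\Omega^L$, which gives (ii). Taking for $w$ a column of the matrix with larger $L$ or smaller $\eps V$ completes (i).

A column $g$ of $G$ satisfies $(M+\eps V)g\ge0$ on $\Omega^L$. Hence
\[
 m_e\,g(y+e)\le\Bigl(1+\sum_{z\in Z}m_z\Bigr)g(y),\qquad y\in\Omega^L,\ e\in Z .
\]
Since $y'-y$ is a sum of boundedly many elements of $Z$, we obtain (iii).

For (iv), we may assume that $L$ is large. Part (ii) with $w=1$ gives $\sum_yG(x,y)V(y)\le1/\eps$. Every point of $S$ is within distance $R$ of a point outside $\Omega$, where $V=1$, so (iii) bounds the sum over $S$.
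\end{proof}

Call a function $W\ge0$ on $\ZZ^d$ \emph{$\delta$-flat} if, on $\Omega^{1/\delta}$,
\[
 W>0,\qquad |MW|\le\delta W,\qquad |\nabla_zW|\le\delta W\quad(|z|\le1).
\]
We always take $\delta$ small, and constants do not depend on $\delta$ unless this is indicated. The next lemma smooths a column of $G$ into a flat function.

\begin{lemma}[Weights]\label{lem:W}
For each $\delta\in(0,1)$ there are $\eps\in(0,\frac12]$, $L$ and $C_\delta$, depending only on $\delta$ and $M$, with the following property. For all $\Omega$, $D$, $y\in\Omega$ and $\sigma>0$ there is a $\delta$-flat $W$ such that, with $\chi=(M+\eps V)W$,
\[
 \chi\ge0\text{ on }\Omega^L,\qquad \chi(y)\ge1,\qquad W(y)\ge1,\qquad W\le C_\delta G(\cdot,y)+\sigma G\one .
\]
\end{lemma}

\begin{proof}
We claim that there is an integer $k$ with the following property: if $W\ge0$, and if $W>0$ and $|MW|\le W/k$ on $B(x,k)$, then $|\nabla_zW(x)|\le\delta W(x)$ for $|z|\le1$. Otherwise take counterexamples $W_k$ with $x=0$ and $W_k(0)=1$. The argument for Lemma~\ref{lem:G}(iii) shows that they are bounded at each point. A subsequence therefore converges to a nonconstant solution $W\ge0$ of $MW=0$ on $\ZZ^d$. This contradicts the Liouville theorem, by which nonnegative harmonic functions of a symmetric, irreducible random walk of finite range on $\ZZ^d$ are constant (\cite{CD}; see also~\cite[Section~25]{Woe}).

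Put $\eps=\frac12\min(\delta,1/k)$. On a large cube, the section of $M$ has smallest eigenvalue at most $\eps$, with a nonnegative eigenvector. After extending it by zero, translating and normalizing, we obtain $\varphi$ supported in some $B(0,r_0)$ with
\[
 0\le\varphi\le1,\qquad\varphi(0)=1,\qquad M\varphi\le\eps\varphi\ \text{ on }\ZZ^d .
\]
Let $r=\lceil1/\delta\rceil+k$ and $L\ge\max(r+r_0,C_{r_0})$. For $x\in\Omega^r$, the function $\varphi_x=\varphi(\cdot-x)$ is supported in $\Omega^L$, and $(M+\eps V)\varphi_x\le2\eps\varphi_x$. Hence $\varphi_x\le2\eps G\varphi_x$, and in particular $1\le2\eps(G\one)(x)$.

Take $W=G(\varphi_y+\sigma\one)$. Then $\chi=\varphi_y+\sigma$ on $\Omega^L$, and $0<\chi\le2\eps W$ on $\Omega^r$. Thus $W(y)\ge1$, and $|MW|=|\chi-\eps VW|\le2\eps W$ on $\Omega^r$. By the claim, $W$ is $\delta$-flat. The upper bound for $W$ follows from Lemma~\ref{lem:G}(iii).
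\end{proof}

\begin{lemma}\label{lem:symb}
Condition~\eqref{eq:ell} implies the following.
\begin{enumerate}
\item[(i)] $T-M$ is a finite linear combination of shifts of products $\nabla_{z_1}\nabla_{z_2}\nabla_{z_3}\nabla_{z_4}$ with $z_i\in Z$.
\item[(ii)] There is $c_0>0$ such that, for small $\delta$, every product $H$ of two $\delta$-flat functions satisfies
\[
 -\frac12\sum_{x,z}t_zH(x)\bigl(\nabla_zv(x)\bigr)^2\ge c_0\|\nabla v\|_H^2,\qquad v\in\RR^\Omega .
\]
In particular, $H=1$ gives $\langle Av,v\rangle\ge c_0\|\nabla v\|^2$.
\end{enumerate}
\end{lemma}
\noindent This is proved in Appendix~\ref{app:A}.

Fix $R_1\ge2R$ larger than the shifts in Lemma~\ref{lem:symb}(i), and put $v^\sharp=\max_{|z|\le R_1}|\nabla_zv|$. Near $\Omega$, a bounded shift changes a $\delta$-flat function by a factor $1+O(\delta)$. Also $|v|\le v^\sharp$ on $S$ for $v\in\RR^\Omega$. Writing $\nabla_z$ as a sum of shifted coordinate differences, we get, for $H$ as above,
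\begin{equation}\label{eq:sharp}
 \|\one_Sv\|_H\le\|v^\sharp\|_H\le C\|\nabla v\|_H .
\end{equation}

Call $\Omega$ \emph{$\vartheta$-regular} if $\#(B(z,r)\setminus\Omega)\ge\vartheta\,\#B(z,r)$ for all $z\notin\Omega$ and $r\ge1$. If $\cO$ is a bounded Lipschitz domain, the sets $\{x:hx\in\cO\}$ are $\vartheta$-regular with $\vartheta>0$ independent of $h$. The following is a lattice version of the Hardy inequality of Haj{\l}asz~\cite{Haj}. Its proof is in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:hardy}
Let $\Omega$ be $\vartheta$-regular. Let $H\ge0$ satisfy $H(x)\le2H(x')$ whenever $x\in S_\ell$ and $|x-x'|\le2\ell$. Then $\|\one_{S_\ell}v/\rho\|_H\le C\|\nabla v\|_H$ for $v\in\RR^\Omega$, where $C$ depends only on $d$ and $\vartheta$. In particular, $\|v/\rho\|\le C\|\nabla v\|$.
\end{lemma}

\section{Entries of the inverse matrix: $E+E^T\succeq0$}\label{sec:diss}

For $\delta$-flat functions $W_1,W_2$ and $v\in\RR^\Omega$, we use the notation
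\begin{gather*}
 H=W_1W_2,\qquad \alpha_i=\frac{MW_i}{W_i},\qquad a=|\alpha_1|+|\alpha_2|,\qquad
 \kappa=\max_{i=1,2}\ \max_{e,z\in Z}\frac{|\nabla_z\nabla_eW_i|}{W_i},\\
 N=\|\nabla v\|_H,\qquad \cN^2=N^2+\sum Hav^2 .
\end{gather*}
All sums below involve only points at a bounded distance from $\Omega$. At such points $a\le2\delta$ and $\kappa\le C\delta$.

\subsection{Second differences of the weights}

The following lemma rests on a discrete form of the Bochner identity for $|\nabla W|^2/W$, which is familiar from gradient estimates for positive harmonic functions~\cite{CY}.

\begin{lemma}\label{lem:boch}
For small $\delta$ we have $\|\kappa v\|_H^2\le C\delta\,\cN^2$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the second differences of $W_1$. Put
\[
 q_e=\frac{\nabla_eW_1}{W_1},\qquad k=\max_{e,z\in Z}|\nabla_zq_e| .
\]
Both are $O(\delta)$. We have $\sum_em_eq_e=-\alpha_1$ and $q_e(\cdot-e)=-q_{-e}+q_{-e}^2/(1+q_{-e})$. Therefore
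\[
 \sum_em_e\nabla_{-e}q_e=2\alpha_1+\sum_em_e\frac{q_e^2}{1+q_e}.
\]
Moreover $\nabla_z\nabla_eW_1=W_1(\cdot+z)\nabla_zq_e+W_1q_zq_e$. These two identities give
\begin{equation}\label{eq:q}
 q_e^2\le C(k+a),\qquad |\nabla_z\nabla_eW_1|\le CW_1(k+a).
\end{equation}
Since $\|av\|_H^2\le2\delta\cN^2$, it remains to bound $\|kv\|_H$.

Fix $e\in Z$ and write $q=q_e$. Expanding both sides shows that
\begin{equation}\label{eq:boch}
 \sum_{z\in Z}m_zW_1(\cdot+z)(\nabla_zq)^2=2q\,M(W_1q)-q^2MW_1-M(W_1q^2).
\end{equation}
We multiply this by $W_2v^2$ and sum over $\ZZ^d$. Because $M$ commutes with $\nabla_e$, we have $M(W_1q)=\nabla_e(\alpha_1W_1)$. The first two terms on the right therefore contribute at most
\[
 C\delta\sum H\bigl(a+a(\cdot+e)\bigr)v^2\le C\delta\,\cN^2,
\]
where we used $v^2\le2v(\cdot+e)^2+2(v^\sharp)^2$ and~\eqref{eq:sharp}.

In the last term, we move $M$ to the other factor and symmetrize in $x$ and $x+z$:
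\[
 \langle M(W_1q^2),W_2v^2\rangle=\sum H\alpha_2q^2v^2+\frac12\sum_{x}\sum_{z\in Z}m_zJ(x,z)\bigl(v(x)^2-v(x+z)^2\bigr),
\]
where
\[
 J(x,z)=W_1(x)W_2(x+z)q(x)^2-W_1(x+z)W_2(x)q(x+z)^2 .
\]
The first sum is $O(\delta\cN^2)$. Flatness and~\eqref{eq:q} give $|J|\le C\delta H(q^2+k)\le C\delta H(k+a)$. Also $|\nabla_z(v^2)|\le2|v|v^\sharp+(v^\sharp)^2$. So the second sum is at most $C\delta(\|kv\|_H^2+\cN^2)$ in absolute value.

Finally, we sum over $e$. The left side of~\eqref{eq:boch} contributes at least $c\|kv\|_H^2$, so
\[
 c\|kv\|_H^2\le C\delta\bigl(\|kv\|_H^2+\cN^2\bigr).
\]
For small $\delta$ this proves the lemma.
\end{proof}

\subsection{Entries of the inverse}

Given $\delta$, take $\eps$ and $L$ from Lemma~\ref{lem:W}. Fix $x_0,y_0\in\Omega$ and $\sigma>0$. Let $W_1,\chi_1$ be the functions of that lemma for the point $y_0$, and $W_2,\chi_2$ those for $x_0$. When $\wtT$ is nonsingular, put
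\begin{equation}\label{eq:uv}
 u=\wtT^{-1}\one_{\{y_0\}},\qquad v=u/W_1,\qquad \phi=\sqrt H\,v .
\end{equation}
The entry to be estimated is $u(x_0)$.

\begin{lemma}\label{lem:key}
Let $\wtT$ be nonsingular, with no sign condition on $E$. For small $\delta$,
\[
 \frac{c_0}2N^2+\frac{u(x_0)^2}{4W_1(x_0)}\le W_2(y_0)-\langle Eu,W_2v\rangle .
\]
\end{lemma}

\begin{proof}
Let $\omega(x,y)=\frac12\bigl(W_1(x)W_2(y)+W_1(y)W_2(x)\bigr)$. The symmetry of $T$ gives
\begin{equation}\label{eq:picone}
 \langle T(W_1v),W_2v\rangle=-\frac12\sum_{x,z}t_z\,\omega(x,x+z)\bigl(\nabla_zv(x)\bigr)^2+\frac12\sum\bigl(W_2\,TW_1+W_1\,TW_2\bigr)v^2 .
\end{equation}
Since $\omega(x,x+z)=(1+O(\delta))H(x)$, the first term is at least $(c_0-C\delta)N^2$ by Lemma~\ref{lem:symb}(ii).

In the second term we replace $T$ by $M$. By Lemma~\ref{lem:symb}(i) and summation by parts, the error $\langle(T-M)W_1,W_2v^2\rangle$ is a fixed linear combination of terms
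\[
 \bigl\langle(\nabla_{z_1}\nabla_{z_2}W_1)(\cdot+z),\ \nabla_{z_3}\nabla_{z_4}(W_2v^2)\bigr\rangle,\qquad z_i\in Z,\quad |z|\le R_1 .
\]
The first factor is bounded by $CW_1\kappa(\cdot+z)$, and the second by $CW_2\bigl(\kappa v^2+|v|v^\sharp+(v^\sharp)^2\bigr)$. Furthermore $\|\kappa(\cdot+z)v\|_H\le C\|\kappa v\|_H+C\delta N$. By Lemma~\ref{lem:boch} and the Cauchy--Schwarz inequality, the error is $O(\sqrt\delta\,\cN^2)$. The same holds with $W_1$ and $W_2$ interchanged. Hence, for small $\delta$,
\[
 \langle Au,W_2v\rangle\ge\frac{c_0}2N^2+\sum H\Bigl(D+\frac{\alpha_1+\alpha_2}2-\frac a4\Bigr)v^2 .
\]
Now $\alpha_i=\chi_i/W_i-\eps V$, and $D\ge\frac32\eps V$ on $\Omega$. So the expression in parentheses is at least $\frac14(\chi_1/W_1+\chi_2/W_2)$ on $\Omega$, and
\[
 \langle Au,W_2v\rangle\ge\frac{c_0}2N^2+\frac14W_2(y_0)v(y_0)^2+\frac14W_1(x_0)v(x_0)^2 .
\]
The left side equals $W_2(y_0)v(y_0)-\langle Eu,W_2v\rangle$. The lemma follows from $v(y_0)-\frac14v(y_0)^2\le1$.
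\end{proof}

\begin{theorem}[Comparison on arbitrary sets]\label{thm:1}
Assume~\eqref{eq:ell}. There are $C$, $L$ and $\eps$, depending only on $T$, $M$, $R$ and $K$, such that~\eqref{eq:main} holds for every finite $\Omega\subset\ZZ^d$ and every matrix~\eqref{eq:T} for which $E+E^T$ is positive semidefinite.
\end{theorem}

\begin{proof}
The symmetric part of $\wtT$ is positive definite, so $\wtT$ is nonsingular. For $x,y\in S$ with $|x-y|\le R$, we have $W_2(x)W_1(y)=(1+O(\delta))\sqrt{H(x)H(y)}$. By~\eqref{eq:sharp},
\[
 \langle Eu,W_2v\rangle\ge\langle E\phi,\phi\rangle-C\delta\|\one_S\phi\|^2\ge-C\delta N^2 .
\]
Fix $\delta$ so small that Lemma~\ref{lem:key} applies and $C\delta\le c_0/2$. Then
\[
 u(x_0)^2\le4W_1(x_0)W_2(y_0).
\]
We insert the upper bounds of Lemma~\ref{lem:W} and let $\sigma\to0$. Since $G$ is symmetric, this gives $|u(x_0)|\le2C_\delta G(x_0,y_0)$.
\end{proof}

\section{Entries of the inverse matrix: general $E$}\label{sec:gen}

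We now allow boundary rows of any sign, so that $\wtT$ may be indefinite. For $g\in\RR^\Omega$, define the dual energy norm
\[
 \|g\|_*=\sup\{\langle g,w\rangle:\ w\in\RR^\Omega,\ \|\nabla w\|\le1\}.
\]

\begin{theorem}[Comparison for general boundary rows]\label{thm:2}
Assume~\eqref{eq:ell}, let $\Omega$ be $\vartheta$-regular, and let $\wtT$ be as in~\eqref{eq:T}. The following statements are equivalent, in the sense that the constants in each depend only on those in any other and on $T$, $M$, $R$, $K$ and $\vartheta$:
\begin{enumerate}
\item[(a)] the matrix $Q$ in~\eqref{eq:Q} is nonsingular and $\|Q^{-1}\|_2\le K_1$;
\item[(b)] $\|\nabla w\|\le K_2\|\wtT w\|_*$ for all $w\in\RR^\Omega$;
\item[(c)] the entrywise bound~\eqref{eq:main} holds with constants $C$, $L$, $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Lemma~\ref{lem:symb}(ii) gives $\|\nabla A^{-1}g\|\le\|g\|_*/c_0$. If $\wtT w=g$, then $w=A^{-1}(g-Ew)$, and hence $QU^Tw=U^TA^{-1}g$. By~\eqref{eq:sharp} we get $\|\one_Sw\|\le C\|g\|_*$ and $\|Ew\|_*\le C\|\one_Sw\|$. This proves (b).

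(c)$\Rightarrow$(a). By Lemma~\ref{lem:G}(iv), the absolute row and column sums of $U^T\wtT^{-1}U$ are bounded. So is its spectral norm. Direct multiplication shows that $Q^{-1}=I-U^T\wtT^{-1}UE_S$.

(b)$\Rightarrow$(c). The matrix $\wtT$ is nonsingular, and we use the notation~\eqref{eq:uv}. Since $|\langle Eu,W_2v\rangle|\le C\|\one_S\phi\|^2$, we need to show that $\|\one_S\phi\|$ is small compared with $N$, up to a source term.

Let $\tau\in(0,1)$, and define
\[
 \eta=\max\bigl(0,\,1-\tau\log_+(\rho/R)\bigr)\ \text{ on }\Omega,\qquad \ell=\lceil Re^{1/\tau}\rceil+R .
\]
Then $\eta=1$ on $S$, and $\eta$ is supported in $S_{\ell-R}$. For $x,y\in\Omega$ with $|x-y|\le R$,
\begin{equation}\label{eq:eta}
 |\eta(x)-\eta(y)|\le C\tau/\rho(x).
\end{equation}
Assume $\delta\le\tau/(8\ell^2)$. Then $H$ satisfies the hypothesis of Lemma~\ref{lem:hardy}, which gives
\begin{equation}\label{eq:H}
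 \|\one_{S_\ell}\phi/\rho\|\le CN,\qquad\|\one_{S_\ell}\phi\|\le C\ell N,\qquad\|g\|_*\le C\|\rho g\| .
\end{equation}
Here and below, $C$ is independent of $\tau$ and $\delta$.

Put $s=\sqrt{W_2/W_1}$, so that $\phi=su$. Multiplication by $\eta$ commutes with $D$ and $E$. In terms of commutators, therefore,
\begin{equation}\label{eq:comm}
 \wtT(\eta\phi)=\eta s\one_{\{y_0\}}+\eta\,[T_\Omega+E,s]\,u+[T_\Omega,\eta]\,\phi .
\end{equation}
We estimate the three terms in the norm $\|\cdot\|_*$, using~\eqref{eq:H}. The first is at most $C\ell s(y_0)\le C\ell\sqrt{W_2(y_0)}$, because $W_1(y_0)\ge1$. The second is bounded at $x$ by $C\delta\eta(x)\sum_{|y-x|\le R}|\phi(y)|$, so its norm is at most $C\delta\ell^2N\le C\tau N$. For the third, let $w\in\RR^\Omega$. The symmetry of $T$ gives
\[
 \langle[T_\Omega,\eta]\phi,w\rangle=\frac12\sum_{x,y\in\Omega}t_{x-y}\bigl(\eta(y)-\eta(x)\bigr)\Bigl[\bigl(\phi(y)-\phi(x)\bigr)w(x)-\phi(x)\bigl(w(y)-w(x)\bigr)\Bigr].
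\]
Only points $x\in S_\ell$ contribute, and $|\phi(y)-\phi(x)|\le C\sqrt{H(x)}\,v^\sharp(x)+C\delta|\phi(x)|$. By~\eqref{eq:eta}, \eqref{eq:H} and Lemma~\ref{lem:hardy}, the sum is at most
\[
 C\tau\Bigl((1+\delta\ell)N\,\|w/\rho\|+\|\one_{S_\ell}\phi/\rho\|\,\|\nabla w\|\Bigr)\le C\tau N\|\nabla w\| .
\]

Applying~\eqref{eq:sharp} and (b) to $\eta\phi$, we conclude that
\[
 \|\one_S\phi\|\le C\|\nabla(\eta\phi)\|\le C\tau N+C\ell\sqrt{W_2(y_0)} .
\]
Thus $|\langle Eu,W_2v\rangle|\le C\tau^2N^2+C\ell^2W_2(y_0)$. Fix $\tau$ with $C\tau^2\le c_0/2$, and then fix $\delta$. Lemma~\ref{lem:key} yields
\[
 u(x_0)^2\le4(1+C\ell^2)\,W_1(x_0)W_2(y_0),
\]
and (c) follows as in Theorem~\ref{thm:1}.
\end{proof}

\section{Necessity of the condition on the Toeplitz part}\label{sec:nec}

In this section $T$ is any real symmetric banded Toeplitz matrix, and $E=0$. We say that $M$ \emph{dominates} $T$ if~\eqref{eq:main} holds for all finite $\Omega$ and all $D\ge0$, with one choice of $C$, $L$ and $\eps$.

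\begin{theorem}[Characterization]\label{thm:3}
An irreducible lattice Laplacian $M$ dominates $T$ if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $f>0$ on the torus;
\item[(ii)] $f\ge0$ has exactly one zero $\theta_0$, and $f''(\theta_0)$ is a positive multiple of $m''(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $f$ is even, a unique zero $\theta_0$ lies in $\{0,\pi\}^d$. Conjugation by the diagonal matrix of signs $\cos(\theta_0\cdot x)$ moves it to the origin and preserves $|A^{-1}|$. So a unique zero may always be taken to be $0$.

\emph{Sufficiency.} In case (ii), apply Theorem~\ref{thm:1} with a suitable multiple of $M$. In case (i) we use the argument of Combes and Thomas~\cite{CT}. Take $W$ from Lemma~\ref{lem:W} for the point $y$. Then $\|W^{-1}AW-A\|_2\le C\delta$, so $\|W^{-1}A^{-1}W\|_2\le2/\min f$ for small $\delta$. Hence $|A^{-1}_{x,y}|\le CW(x)/W(y)\le CW(x)$, and we let $\sigma\to0$.

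\emph{Necessity.} Suppose that $M$ dominates $T$. We may assume that $L$ is large. If $f$ took a negative value, some $T_\Omega$ would have a negative eigenvalue, and some $T_\Omega+\mu I$ with $\mu>0$ would be singular. Hence $f\ge0$.

Suppose that $f$ has distinct zeros $\theta_1,\theta_2$. Put
\[
 \psi(x)=e^{i\theta_1\cdot x}-e^{i\theta_2\cdot x},\qquad g_k=\Bigl(1-\frac{|\psi|^2}4\Bigr)^k=\cos^{2k}\frac{(\theta_1-\theta_2)\cdot x}2 .
\]
Then $T\psi=0$ and $0\le g_k\le1$. Let $\bar g_k$ be the mean value of $g_k$ over $\ZZ^d$. The binomial expansion gives
\begin{equation}\label{eq:mean}
 \bar g_k\ge4^{-k}\binom{2k}k\ge\frac1{2k+1}.
\end{equation}
Since $m$ is positive at nonzero frequencies, the equation $M\zeta=\bar g_k-g_k$ has a bounded real solution. Take $D=\mu g_k$ and $w=1+\eps\mu\zeta$. For small $\mu>0$, independently of $\Omega$, we have $V\ge\mu g_k$, $0<w\le2$, and
\[
 (M+\eps V)w\ge\eps\mu\bar g_k+\eps^2\mu^2g_k\zeta\ge\tfrac12\eps\mu\bar g_k .
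\]
Lemma~\ref{lem:G}(ii) gives $\|G\|_\infty\le4/(\eps\mu\bar g_k)$. Therefore $\lambda_{\min}(A)\ge\eps\mu\bar g_k/(4C)$, with the constant $C$ of~\eqref{eq:main}. On the other hand, $|\psi|^2$ has mean $2$, and $g_k|\psi|^2=4(g_k-g_{k+1})$. As $\Omega$ runs through growing cubes, the Rayleigh quotient of $\psi\one_\Omega$ thus tends to $2\mu(\bar g_k-\bar g_{k+1})$. It follows that $\bar g_{k+1}\le(1-\eps/(8C))\bar g_k$ for every $k$, which contradicts~\eqref{eq:mean}.

It remains to treat a unique zero at the origin. Let
\[
 \mathcal L_f=-\tfrac12\sum_{i,j}f''(0)_{ij}\,\partial_i\partial_j,
\]
and define $\mathcal L_m$ likewise. We claim that there is $C'$ with the following property. Let $\cO\ni0$ be bounded and open, and let $\Psi,w$ be smooth on $\RR^d$. Suppose that $\mathcal L_f\Psi=0$, that $w>0$ and $\mathcal L_mw>0$ on $\overline\cO$, and that $|\Psi|\le w$ on $\partial\cO$. Then
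\begin{equation}\label{eq:claim}
 |\Psi(0)|\le C'w(0).
\end{equation}
To prove this, take $\Omega=\ZZ^d\cap n\cO$, $D=0$, $\Psi_n=\Psi(\cdot/n)$ and $w_n=w(\cdot/n)$. Taylor's formula gives $T\Psi_n=O(n^{-4})$ and $Mw_n=n^{-2}(\mathcal L_mw)(\cdot/n)+O(n^{-4})$ on $\Omega^L$. For large $n$, we therefore have $w_n>0$ on $\Omega^{L+R}$, and $g=(M+\eps V)w_n$ satisfies
\[
 g\ge|T\Psi_n|\ \text{ on }\Omega,\qquad g\ge\tfrac\eps2|\Psi_n|\ \text{ on }\Omega^L\setminus\Omega .
\]
On $\Omega$ we have $T_\Omega\Psi_n=T\Psi_n-T(\one_{\ZZ^d\setminus\Omega}\Psi_n)$. So~\eqref{eq:main} and Lemma~\ref{lem:G}(iii) give $|\Psi(0)|\le C'(Gg)(0)$, and Lemma~\ref{lem:G}(ii) gives~\eqref{eq:claim}.

If $f''(0)=0$, then $\Psi$ may be any smooth function supported in $\cO$, and~\eqref{eq:claim} fails. Suppose that $f''(0)$ is not a multiple of $m''(0)$. Then $d\ge2$, and in suitable linear coordinates
\[
 \mathcal L_m=-\Delta,\qquad\mathcal L_f=-\sum_jb_j\partial_j^2,\qquad b_1\ge\dots\ge b_d\ge0,\quad b_1>b_d .
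\]
Put $\beta=(\sum_{j\ge2}b_j/b_1)^{1/2}$, and choose $\beta'$ and $s<1$ with $\beta<\beta'<s\sqrt{d-1}$. On $\cO=(-X,X)\times(-\frac\pi2,\frac\pi2)^{d-1}$, the functions
\[
 \Psi=\cosh(\beta x_1)\prod_{j\ge2}\cos x_j,\qquad w=\frac{\cosh\beta X}{\cosh\beta'X}\,\cosh(\beta'x_1)\prod_{j\ge2}\cos(sx_j)
\]
satisfy the hypotheses of the claim. But $\Psi(0)=1$, whereas $w(0)\to0$ as $X\to\infty$. This contradiction proves (ii).
\end{proof}

\section{Rowsums and norms of the inverse matrix}\label{sec:norm}

We return to assumption~\eqref{eq:ell}. In this section, constants may also depend on $K$ and on the constants in~\eqref{eq:main}.

\subsection{Rowsums of the inverse}

By Lemma~\ref{lem:G}(ii), barrier functions for $M$ now give bounds for $\wtT$.

\begin{theorem}[Rowsums]\label{thm:row}
Let $\wtT$ satisfy~\eqref{eq:main}. Then
\[
 \sum_y|\wtt^{-1}_{x,y}|\bigl(V(y)+\one_S(y)\bigr)\le C .
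\]
If $\Omega$ consists of the lattice points of a convex set of diameter at most $n$, where $n\ge1$, then also $\sum_y|\wtt^{-1}_{x,y}|\le Cn\rho(x)$.
\end{theorem}

\begin{proof}
The first bound follows from Lemma~\ref{lem:G}(iv). For the second, choose $z\notin\Omega$ with $|z-x|=\rho(x)$. By convexity there is a unit vector $\nu$ such that $s(y)=\nu\cdot(y-z)\ge0$ on $\Omega$. For a large constant $c_1$, the function $w=(s+c_1)(c_1n-s)$ is nonnegative on $\Omega^{L+R}$. Since $Mw=\sum_em_e(\nu\cdot e)^2\ge c$, Lemma~\ref{lem:G}(ii) gives $(G\one)(x)\le Cw(x)\le Cn\rho(x)$.
\end{proof}

The first bound contains a weak maximum principle: if $\wtT u$ vanishes outside the boundary layer $S$, then $\|u\|_\infty\le C\|\wtT u\|_\infty$.

\subsection{Norms of the inverse matrix}

Put $\lambda=\min(1,\lambda_{\min}(A))$. The next lemma adapts the known comparison of the torsion function with the principal eigenvalue~\cite{BC,Vog}.

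\begin{lemma}\label{lem:norm}
We have $\|G\|_\infty\le C/\lambda$. For $j=\lfloor d/4\rfloor+1$, we have $\|G^j\|_{2\to\infty}\le C\lambda^{d/4-j}$.
\end{lemma}

\begin{proof}
Let $w$ be supported in $\Omega^L$, and put $w_0=w\one_{\{V<1\}}\in\RR^\Omega$. Then $\|w-w_0\|^2\le\langle Vw,w\rangle$. Since $f\le Cm$, we get $\lambda\|w_0\|^2\le\langle Aw_0,w_0\rangle\le C\langle(M+V)w,w\rangle$. Hence $\lambda_{\min}(G^{-1})\ge c\lambda$.

The matrices $P_t=\exp(-tG^{-1})$ satisfy $0\le P_t\le e^{-tM}$ entrywise. Parseval's identity gives $\|e^{-tM}\|_{2\to\infty}\le Ct^{-d/4}$, and so
\[
 \|P_t\|_{2\to\infty}\le Ct^{-d/4}e^{-c\lambda t}.
\]
Integration against $t^{j-1}/(j-1)!$ proves the second bound. The rows of $e^{-tM}$ are probability distributions, centred on the diagonal, with variance $O(t)$. Splitting a row of $P_t$ at distance $r\sqrt t$ from the diagonal gives
\[
 \|P_t\|_\infty\le Cr^{-2}+Cr^{d/2}e^{-c\lambda t},\qquad r,t\ge1 .
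\]
Thus $\|P_{t_0}\|_\infty\le\frac12$ for some $t_0\le C/\lambda$, and $\|G\|_\infty\le\int_0^\infty\|P_t\|_\infty\,dt\le2t_0$.
\end{proof}

\begin{theorem}[Norms]\label{thm:norm}
Let $\wtT$ satisfy~\eqref{eq:main}, and let $1\le p\le\infty$. Then $\|\wtT^{-1}\|_p\le C/\lambda$. If moreover $\Omega$ is $\vartheta$-regular, $r=\max\rho$, and $D=\mu I$ with $0\le\mu\le1$, then
\[
 \frac c{\mu+r^{-2}}\le\|\wtT^{-1}\|_p\le\frac C{\mu+r^{-2}},
\]
with constants that also depend on $\vartheta$.
\end{theorem}

\begin{proof}
Since $G$ is symmetric, $\|G\|_p\le\|G\|_\infty$, and Lemma~\ref{lem:norm} gives the first bound. In the regular case, Lemmas~\ref{lem:symb}(ii) and~\ref{lem:hardy} give $\lambda\ge c(\mu+r^{-2})$. For the lower bound, suppose first that $r>2R$. Let $w$ be a smooth bump of radius $r/2$, centred at a point where $\rho=r$. Then $Ew=0$ and $\|\wtT w\|_p\le C(\mu+r^{-2})\|w\|_p$. If $r\le2R$, the bound follows from $\|\wtT\|_p\le C$.
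\end{proof}

\begin{corollary}\label{cor}
Let $\cO$ be a bounded Lipschitz domain, $\Omega=\{x:hx\in\cO\}$ and $D=0$. Suppose that Theorem~\ref{thm:2}(b) holds, with $R$, $K$ and $K_2$ independent of $h$. Then the following hold for small $h$, with $C$ independent of $h$, $k$ and $F$.
\begin{enumerate}
\item[(i)] If $|\wtT w|\le h^{\nu+2}$ on $\Omega\setminus S$ and $|\wtT w|\le h^\nu$ on $S$, then $\|w\|_\infty\le Ch^\nu$.
\item[(ii)] With $q=h^2L_c\|\wtT^{-1}\|_2$, the iteration~\eqref{eq:iter} satisfies $\|u^{k+1}-u^k\|_\infty\le Cq^k\|u^1-u^0\|_\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $r$ is of order $1/h$ and $\lambda\ge ch^2$. Part (i) follows from Theorems~\ref{thm:row} and~\ref{thm:norm}. For (ii), put $w_k=u^{k+1}-u^k$. Theorem~\ref{thm:norm} gives $L_c\le Cq$, so that
\[
 |w_k|\le Cqh^2G|w_{k-1}|,\qquad\|w_k\|\le q\|w_{k-1}\| .
\]
For $k\le j$, the bound for $\|G\|_\infty$ suffices. For $k>j$, Lemma~\ref{lem:norm} gives
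\[
 \|w_k\|_\infty\le Cq^jh^{d/2}\|w_{k-j}\|\le Cq^kh^{d/2}\|w_0\|\le Cq^k\|w_0\|_\infty .\qedhere
\]
\end{proof}

By (i), the boundary rows of such a scheme may be two orders less accurate than the interior rows, with no loss in the maximum norm. By (ii), the condition $h^2L_c\|\wtT^{-1}\|_2<1$ already ensures pointwise convergence of the iteration, uniformly in $h$.

\section{Examples}\label{sec:ex}

\subsection{One dimension}

Let $\Omega=\{1,\dots,n\}$ with $n\ge3$, and $M=\operatorname{tridiag}(-1,2,-1)$. For $b>2$, put $\gamma_k=r_1^k-r_2^k$, where $r_1>r_2$ are the roots of $r^2-br+1$.

The matrix of~\cite{KEA}, with diagonal $b>2$ and corners $\wtb$, corresponds to $T=M$, $R=1$, $D=(b-2)I$ and $E_S=(\wtb-b)I_2$. It is singular at the two values $\wtb_{1,2}=b-\gamma_{n+1}/(\gamma_n\pm\gamma_1)\in[0,1)$ found there. The eigenvalues of $Q$ are $(\wtb-\wtb_i)/(b-\wtb_i)$. For bounded $b$ and $\wtb$, Theorem~\ref{thm:2} therefore says that~\eqref{eq:main} holds uniformly exactly when $\wtb$ stays away from $\wtb_1$ and $\wtb_2$.

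The Toeplitz part of that matrix also bounds matrices of any bandwidth. Let $\wtT$ satisfy the hypotheses of Theorem~\ref{thm:1} or condition (a) of Theorem~\ref{thm:2}, with $D=\mu I$ and $0<\mu\le1$. Then $V\ge\mu$, and the explicit tridiagonal inverse with $b=2+\eps\mu$ gives
\[
 |\wtt^{-1}_{i,j}|\le C\,\frac{\gamma_{j+L}\,\gamma_{n+1-i+L}}{\gamma_1\,\gamma_{n+1+2L}},\qquad i\ge j .
\]

\subsection{A fourth-order scheme in any dimension}

Let $M_j=\nabla_{e_j}^T\nabla_{e_j}$, $M=\sum_jM_j$ and $T=M+\frac1{12}\sum_jM_j^2$. In the spirit of~\cite{BH,Bra}, which treat $d\le4$, we revert to the three-point formula next to the boundary:
\[
 \wtT=M_\Omega+\frac1{12}\sum_j\one_{I_j}(M_j^2)_\Omega+D,\qquad I_j=\{x\in\Omega:x\pm e_j\in\Omega\}.
\]
This matrix has the form~\eqref{eq:T} with $R=3$. In general it is neither symmetric nor diagonally dominant.

On each maximal segment of $\Omega$ in direction $j$, multiplication by $\one_{I_j}$ deletes the two end values. Since $w_2^2\le2w_1^2+2(w_2-w_1)^2$, we have $\|\nabla_{e_j}(\one_{I_j}w)\|\le\sqrt2\,\|\nabla_{e_j}w\|$. Together with $\|M_j\|_2\le4$, this gives
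\[
 \langle\wtT w,w\rangle\ge\Bigl(1-\frac{4\sqrt2}{12}\Bigr)\|\nabla w\|^2\ge\frac12\|\nabla w\|^2 .
\]
So Theorem~\ref{thm:2}(b) holds with $K_2=2$. Hence~\eqref{eq:main} holds in every dimension, uniformly over all $\vartheta$-regular sets $\Omega$ and all $D\ge0$.

\section{Conclusion}

For second-order elliptic near-Toeplitz matrices, entrywise bounds for the inverse do not require diagonal dominance. With dissipative boundary perturbations, the inverse is bounded by that of a diagonally dominant matrix on every finite set. On regular sets, the same bound is equivalent to stability in the energy norm. The symbols that admit such a comparison are described completely by Theorem~\ref{thm:3}.

The constants are not explicit, since Lemmas~\ref{lem:W} and~\ref{lem:symb} use compactness. The comparison matrix carries Dirichlet conditions, and the Toeplitz part is scalar and symmetric. Comparison with Neumann matrices, and nonsymmetric or block Toeplitz parts, are not treated here.

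\appendix

\section{Proof of Lemma~\ref{lem:symb}}\label{app:A}

For (i), regard $f-m$ as a real Laurent polynomial in $\zeta_j=e^{i\theta_j}$. It vanishes to order four at $(1,\dots,1)$. Multiplying by a monomial and expanding at that point, we write it as a linear combination of monomials times products of four factors $\zeta_j-1$. Each $e_j$ is a sum of elements of $Z$. By telescoping, $\zeta_j-1$ is a sum of monomials times factors $\zeta^z-1$ with $z\in Z$. These factors are the symbols of the $\nabla_z$.

For (ii), write $\nabla_z=\sum_jb_{z,j}\nabla_{e_j}$ with banded Toeplitz matrices $b_{z,j}$. Their symbols satisfy $b_{z,j}(0)=z_j$. For $\theta$ on the torus and $\xi\in\mathbb C^d$, put
\[
 P_1(\theta,\xi)=-\frac12\sum_zt_z\Bigl|\sum_jb_{z,j}(\theta)\xi_j\Bigr|^2,\qquad
 P_2(\theta,\xi)=\sum_{j,k}\bigl|(\zeta_j-1)\xi_k-(\zeta_k-1)\xi_j\bigr|^2 .
\]
Let $\xi$ be a unit vector with $P_2=0$. If $\theta=0$, then $P_1=\frac12\xi^*f''(0)\xi>0$. If $\theta\ne0$, then $\xi$ is parallel to $(\zeta_j-1)_j$, and $P_1=f(\theta)/\sum_j|\zeta_j-1|^2>0$. By compactness there are $\Lambda,c_0>0$ such that
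\begin{equation}\label{eq:finsler}
 P_1+\Lambda P_2\ge2c_0\|\xi\|^2\qquad\text{for all }\theta\text{ and }\xi .
\end{equation}

Let $\Phi=\sqrt H\,\nabla v$. Near $\Omega$, bounded shifts change $\sqrt H$ by a factor $1+O(\delta)$, and the differences $\nabla_{e_j}$ commute with each other. Hence
\[
 \Bigl\|\sqrt H\,\nabla_zv-\sum_jb_{z,j}\Phi_j\Bigr\|\le C\delta\|\Phi\|,\qquad
 \|\nabla_{e_j}\Phi_k-\nabla_{e_k}\Phi_j\|\le C\delta\|\Phi\| .
\]
Apply~\eqref{eq:finsler} to the Fourier transform of $\Phi$ and integrate. Parseval's identity gives
\[
 -\frac12\sum_zt_z\|\nabla_zv\|_H^2\ge(2c_0-C\delta)\|\Phi\|^2,
\]
which proves (ii) for small $\delta$.

\section{Proof of Lemma~\ref{lem:hardy}}\label{app:B}

Let $x\in S_\ell$, $r=\rho(x)$ and $B=B(x,2r)$. The cube $B$ contains $B(z,r)$ for some $z\notin\Omega$, so $v$ vanishes at no fewer than $2^{-d}\vartheta\,\#B$ of its points. Hence
\[
 |v(x)|\le Cr^{-d}\sum_{y\in B}|v(x)-v(y)| .
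\]
Join $x$ to each $y\in B$ by a monotone lattice path that stays within a bounded distance of the segment from $x$ to $y$. A point $x'\in B$ lies on at most $Cr^d(1+|x'-x|)^{1-d}$ of these paths. Using the hypothesis on $H$ and summing over dyadic shells, we obtain
\[
 \sqrt{H(x)}\,|v(x)|\le C\sum_{x'\in B}\frac{\sqrt{H(x')}\,|\nabla v(x')|}{(1+|x'-x|)^{d-1}}\le Cr\,\mathcal M\bigl(\sqrt H\,|\nabla v|\bigr)(x).
\]
Here $\mathcal M$ is the Hardy--Littlewood maximal operator, the supremum of averages over cubes centred at $x$. It is bounded on $\ell^2(\ZZ^d)$, and the lemma follows.

\end{document}
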